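# Optimal Stability of Equilibrium Problems under Perturbation of the Constraint Set. Lower Bounds, Sharp Constants and Applications

Claude

*Autonomous unpublished manuscript*

We ask how stable the solutions of an equilibrium problem can be under Hausdorff perturbations of the constraint set, when the bifunction may be chosen freely. Throughout, the problem is assumed solvable on every nonempty compact convex subset of a convex domain $D$.

First, let $D$ be a ball in a Hilbert space of dimension at least three. Among bifunctions that are quasiconvex in the second variable, or whose solution map is single-valued and uniformly continuous, the metric projection of the centre has the least modulus of stability, for every size of the perturbation.

In the plane this is false. For every planar convex body we determine the optimal asymptotic $\frac12$-Hölder constant. For minimization problems it is $\sqrt{2r}$, where $r$ is the inradius. For equilibrium problems it is $\sqrt{2\rho^*}$, where $\rho^*$ is the supremum of the radii $\rho\le r$ such that the discs of radius $\rho$ contained in $D$ have no common point. On a disc, suitable strongly monotone variational inequalities are asymptotically more stable than every minimization problem, by a factor arbitrarily close to $\sqrt2$.

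In finite dimension at least two, we also show that uniformly continuous solution maps have optimal exponent $1-1/k$ on $C^k$-small perturbations of balls, $k\ge2$. As an application, the Lipschitz estimate of Ait Mansour, Elakri and Laghdir cannot hold for a solvable bifunction, under any hypotheses, unless $D$ lies in a line.

**Keywords:** Equilibrium problems, Hausdorff distance, Hölder continuity, independence of irrelevant alternatives, metric projection, quantitative stability, quasi-equilibrium problems, variational inequalities.

**2020 Mathematics Subject Classification:** 90C31, 49K40, 49J40, 52A10

## 1. Introduction

Let $D$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\mathcal K(D)$ be the family of its nonempty compact convex subsets, with the Hausdorff distance $\operatorname{haus}$. For a bifunction $f:D\times D\to\mathbb R$ and $K\in\mathcal K(D)$, the equilibrium problem $EP(f,K)$ has the solution set
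$$S(f,K)=\{x\in K:\ f(x,y)\ge0\ \ \forall y\in K\}.$$
Minimization of a function $g$ corresponds to $f_g(x,y)=g(y)-g(x)$. The variational inequality for an operator $T$ corresponds to $f_T(x,y)=\langle Tx,y-x\rangle$.

Ait Mansour, Elakri and Laghdir [2] introduced strongly quasimonotone-like and strongly quasiconvex-like bifunctions, whose moduli are linear instead of quadratic. According to [2, Theorem 6.5], if such a bifunction is Lipschitz in its second variable, then the solution inherits the Hölder exponent of a moving constraint set without loss. In terms of the *modulus of stability*
$$\Omega_f(\varepsilon)=\sup\{\|x-x'\|:\ x\in S(f,K),\ x'\in S(f,K'),\ K,K'\in\mathcal K(D),\ \operatorname{haus}(K,K')\le\varepsilon\},\tag{1}$$
this gives $\Omega_f(\varepsilon)\le C\varepsilon$. That result leads to the question studied here: how small can $\Omega_f$ be made by any choice of $f$?

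Upper bounds have a long history. The metric projection is $\frac12$-Hölder with respect to the set, and this exponent is optimal for the projection, see Daniel [8] and Attouch and Wets [4]. Hölder estimates were obtained by Yen [13] for strongly monotone variational inequalities, by Bianchi and Pini [7] and Ait Mansour and Riahi [3] for parametric equilibrium problems, and by Balashov and Repovš [6] for functions with uniformly convex sublevel sets. Lipschitz estimates hold for parametric polyhedral constraints [14] and for approximate minimizers [5].

An example showing that one of these estimates is sharp concerns one particular problem, and leaves open that another bifunction does better. The geometry of convex sets is no obstruction by itself, since in finite dimension the Steiner point is a Lipschitz selection [12]. The obstruction comes from the property
$$x\in S(f,K),\quad x\in K'\subset K\quad\Longrightarrow\quad x\in S(f,K'),\tag{2}$$
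which is Nash's independence of irrelevant alternatives [9]. Continuous choice rules satisfying (2) were studied qualitatively by Peters and Wakker [10]. We know of no earlier determination of the best modulus or the best constant over all bifunctions.

We shall work with the following assumptions:

- $(\mathbb H_0)$ $S(f,K)\ne\emptyset$ for all $K\in\mathcal K(D)$;
- $(\mathbb H_1)$ $\{y\in D: f(x,y)<0\}$ is convex for all $x\in D$, as it is when $f(x,\cdot)$ is quasiconvex;
- $(\mathbb H_2)$ $\Omega_f(\varepsilon)\to0$ as $\varepsilon\to0$.

We call $f$ *admissible* if it satisfies $(\mathbb H_0)$ and at least one of $(\mathbb H_1)$, $(\mathbb H_2)$. No continuity, measurability or monotonicity of $f$ is required. We put
$$\Lambda(D)=\inf\Big\{\limsup_{\varepsilon\to0}\ \Omega_f(\varepsilon)^2/\varepsilon:\ f\text{ satisfies }(\mathbb H_0)\Big\},\tag{3}$$
and write $\Lambda_{opt}(D)$ for the same infimum over bifunctions of the form $f_g$. The results are arranged as follows.

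**(A)** If $D$ is a ball and $\dim H\ge3$, the projection of the centre minimizes $\Omega_f(\varepsilon)$ among admissible $f$, simultaneously for all $\varepsilon$. On a disc it does so among admissible $f_g$: Theorem 3.1.

**(B)** If $D$ is a planar convex body, then $\Lambda_{opt}(D)=2r(D)$ and $\Lambda(D)=2\rho^*(D)$: Definition 4.1 and Theorem 4.3. The second number is strictly smaller whenever $D$ has a unique largest inscribed disc.

**(C)** Under $(\mathbb H_0)$ and $(\mathbb H_2)$, on a convex body of $\mathbb R^n$ with $n\ge2$, the best exponent for constraint sets that are $C^k$-close to balls is $1-1/k$: Theorem 5.1.

Section 6 determines $\Lambda(D)$ within a factor 6 for every convex body of $\mathbb R^n$, $n\ge2$, and draws consequences for [2] and for quasi-equilibrium problems.

The quantity $\rho^*$ was suggested by a different subject. Ahn, Cheong, Matoušek and Vigneron [1] showed that the union and the intersection of all unit discs in a convex polygon govern the points reachable by paths of bounded curvature. The same two sets appear in Section 4, although no result of [1] is used.

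## 2. Preliminaries

We write $B(c,r)$ for a closed ball and $B=B(0,1)$. A *convex body* is a compact convex subset of $\mathbb R^n$ with nonempty interior, and $h_K$ is the support function of $K$. For standard facts of convex geometry we refer to [11, 12].

**Remark 2.1.** (1) Applied to singletons, $(\mathbb H_0)$ gives $f(x,x)\ge0$.

(2) Each $(\mathbb H_i)$ passes to the restriction of $f$ to a closed convex subset of $D$, and restriction cannot increase $\Omega_f$.

(3) If $(\mathbb H_0)$ holds and $(\mathbb H_2)$ fails, then $\Omega_f(\varepsilon)^2/\varepsilon\to\infty$. So lower bounds for (3) need only be proved for admissible $f$.

(4) The global $\varphi$-equilibria and $\varphi$-Minty equilibria of [2] are the solutions for the bifunctions $f(x,y)-\varphi(x,y)$ and $\varphi(y,x)-f(y,x)$. Our results apply to them whenever these bifunctions satisfy the stated assumptions.

The following planar configuration will be used twice. Let $0<\delta\le s$, and take $x,x'$ on the circle of radius $s$ about $0$ with $\|x-x'\|^2=2s\delta$. Let $y$ be the orthogonal projection of $x'$ on the tangent line at $x$, and $y'$ that of $x$ on the tangent line at $x'$. Since $\langle x,x-x'\rangle=s\delta$,
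$$\begin{gathered}\langle x,y-x\rangle=\langle x',y'-x'\rangle=0,\qquad\|y-x'\|=\|y'-x\|=\delta,\\ \|y\|^2=\|y'\|^2=s^2+2s\delta-\delta^2<(s+\delta)^2.\end{gathered}\tag{4}$$
We shall also use the elementary inequality
$$\operatorname{haus}([x,y],[x',y'])\le\max\{\|y-x'\|,\|y'-x\|\},\tag{5}$$
valid for any four points.

Let $\omega_R$ denote the modulus (1) of $f_g$ for $g=\|\cdot\|$ on $D=B(0,R)$. The solution on $K$ is then the projection $P_K0$. The next estimate is essentially classical [4, 8].

**Lemma 2.2.** *If $\dim H\ge2$ and $0<\varepsilon\le R/2$, then $2\varepsilon(R-\varepsilon)\le\omega_R(\varepsilon)^2\le2R\varepsilon$.*

*Proof.* Let $x=P_K0$, $x'=P_{K'}0$ and $\operatorname{haus}(K,K')\le\varepsilon$. Choose $y\in K$ with $\|y-x'\|\le\varepsilon$. Then $\langle x,x-x'\rangle\le\langle x,y-x'\rangle\le R\varepsilon$. Adding the symmetric inequality gives the upper bound. For the lower bound, take $K=[x,y]$ and $K'=[x',y']$ in (4), with $s=R-\varepsilon$ and $\delta=\varepsilon$. □

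**Notation:** $\Sigma$ is the closure in $D\times D$ of the set $\{(x,y): x\in S(f,[x,y])\}$.

**Lemma 2.3.** *If $(x,y),(x',y')\in\Sigma$, $\|y-x'\|<\varepsilon$ and $\|y'-x\|<\varepsilon$, then $\Omega_f(\varepsilon)\ge\|x-x'\|$.*

*Proof.* Approximate both pairs by pairs whose first point solves the problem on the corresponding segment, apply (5), and pass to the limit. □

Under $(\mathbb H_0)$ and $(\mathbb H_2)$, the set $S(f,K)$ consists of one point $\mathbf s(K)$, which depends continuously on $K$. The next lemma is in the spirit of the revealed preference arguments of [10].

**Lemma 2.4.** *Let $D\subset\mathbb R^n$ be a convex body and assume $(\mathbb H_0)$ and $(\mathbb H_2)$.*

(i) *If $x=\mathbf s(K)$, $y\in D$ and $x+t_0(y-x)\in K$ for some $t_0\in\,]0,1]$, then $f(x,y)\ge0$.*

(ii) *If $B(x,2a)\subset D$, then $x=\mathbf s(B(z,a))$ for some $z\in B(x,a)$.*

*Proof.* (i) We may assume $y\ne x$. For $t\in[t_0,1]$ put $I_t=[x,x+t(y-x)]$ and write $\mathbf s(I_t)=x+\sigma(t)(y-x)$. The function $\sigma$ is continuous, and $\sigma(t_0)=0$ by (2). If $\sigma(1)>0$, then $0<\sigma(t)<t_0$ for some $t$. By (2), $\mathbf s(I_t)$ is then a second solution on $I_{t_0}$, which is impossible. Hence $x=\mathbf s([x,y])$.

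(ii) The continuous map $z\mapsto x+z-\mathbf s(B(z,a))$ sends $B(x,a)$ into itself. Apply Brouwer's theorem. □

**Proposition 2.5.** *Let $f$ be admissible on a convex body $D\subset\mathbb R^n$. For every $x\in\operatorname{int}D$ there is a unit vector $\nu$ such that*
$$y\in D,\quad\langle\nu,y-x\rangle>0\quad\Longrightarrow\quad f(x,y)\ge0.\tag{6}$$
*Moreover, $(x,y)\in\Sigma$ for all $y\in D$ with $\langle\nu,y-x\rangle\ge0$.*

*Proof.* Under $(\mathbb H_1)$, separate $x$ from the convex set $\{y:f(x,y)<0\}$, which does not contain it. If that set is empty, any $\nu$ works.

Under $(\mathbb H_2)$, take $z$ from Lemma 2.4(ii) for a small $a$, and let $\nu=(z-x)/\|z-x\|$, with $\nu$ arbitrary if $z=x$. If $\langle\nu,y-x\rangle>0$, an initial part of $[x,y]$ lies in $B(z,a)$, and Lemma 2.4(i) gives (6).

By (6), $x\in S(f,[x,y])$ whenever $y\in D$ and $\langle\nu,y-x\rangle>0$. Since $x$ is interior, such points are dense in $\{y\in D:\langle\nu,y-x\rangle\ge0\}$. □

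## 3. Optimality of the metric projection

**Theorem 3.1.** *Let $f$ be admissible on $D=B(0,R)\subset H$. Assume that one of the following conditions holds:*

(i) $\dim H\ge3$;

(ii) *$\dim H=2$ and $f=f_g$ for some $g:D\to\mathbb R$.*

*Then $\Omega_f(\varepsilon)\ge\omega_R(\varepsilon)$ for every $\varepsilon>0$.*

The proof shows that any configuration which is bad for the projection has an isometric copy which is equally bad for $f$. We need two lemmas.

**Lemma 3.2.** *Let $f$ be admissible on a convex body $D\subset\mathbb R^m$ containing $B(0,R)$, where $m\ge2$. Let $x,y,x',y'$ have norm less than $R$ and satisfy*
$$\langle x,y-x\rangle=\langle x',y'-x'\rangle=0,\qquad\|y-x'\|<\varepsilon,\qquad\|y'-x\|<\varepsilon.$$
*Then **either** $\Omega_f(\varepsilon)\ge\|x-x'\|$, **or** the set*
$$A=\{U\in O(m):(Ux,Uy)\in\Sigma\}$$
*is one of the two connected components of the orthogonal group $O(m)$.*

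*Proof.* Define $A'$ in the same way from $(x',y')$. Both sets are closed. Put $v=y-x$. Since $v\perp x$, there is $Q\in O(m)$ with $Qx=x$ and $Qv=-v$.

For every $U\in O(m)$, both points $Ux\pm Uv$ lie in $D$. By Proposition 2.5, at least one of the pairs $(Ux,Ux\pm Uv)$ belongs to $\Sigma$. Thus $U\in A$ or $UQ\in A$. It follows that $A$ has normalized Haar measure at least $\frac12$, and so has $A'$.

If $A\cap A'\ne\emptyset$, Lemma 2.3 gives the first alternative. Otherwise $A\cup A'$ is a closed set of full measure, hence all of $O(m)$. Then $A$ and $A'$ partition $O(m)$ into two nonempty closed sets, which must be its two components. □

**Lemma 3.3.** *Let $f_g$ be admissible on $D=B(0,R)\subset\mathbb R^2$ and let $0<s<R$. There is a point $w$ with $\|w\|=s$ such that $(w,y)\in\Sigma$ for all $y\in D$ with $\langle w,y-w\rangle\ge0$.*

*Proof.* Let $V_N$ be the vertex set of a regular $N$-gon inscribed in the circle of radius $s$. Let $v_N$ maximize $g$ on $V_N$, let $\nu_N$ satisfy (6) at $v_N$, and let $w_N$ maximize $\langle\nu_N,\cdot\rangle$ on $V_N$.

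If $y\in D$ and $\langle\nu_N,y-w_N\rangle>0$, then $\langle\nu_N,y-v_N\rangle>0$, so $g(y)\ge g(v_N)\ge g(w_N)$. This applies to all points of $]w_N,y]$, and hence $(w_N,y)\in\Sigma$.

Since $\langle\nu_N,w_N\rangle\ge s\cos(\pi/N)$, along a subsequence $w_N\to w$ and $\nu_N\to w/s$. Therefore $(w,y)\in\Sigma$ whenever $y\in D$ and $\langle w,y-w\rangle>0$. The case of equality follows because $\Sigma$ is closed. □

*Proof of Theorem 3.1.* Let $\operatorname{haus}(K,K')\le\varepsilon$, $x=P_K0$ and $x'=P_{K'}0$. We must show that $\Omega_f(\varepsilon)\ge\|x-x'\|$. Note that $\big|\|x\|-\|x'\|\big|\le\varepsilon$. If $x$ or $x'$ is zero, then $\|x-x'\|\le\varepsilon$, and the singletons $\{x\},\{x'\}$ give the claim. So let both be nonzero.

We first find $y\in D$ with $\langle x,y-x\rangle=0$ and $\|y-x'\|\le\varepsilon$. Put $a=\langle x,x'-x\rangle/\|x\|$.

- If $a\le0$, choose $y_0\in K$ with $\|y_0-x'\|\le\varepsilon$. Since $\langle x,y_0-x\rangle\ge0$, a suitable $y$ lies on $[x',y_0]$.
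- If $a>0$, take $y=x'-ax/\|x\|$. Then $a\le\|x'\|-\|x\|\le\varepsilon$ and $\|y\|^2=\|x'\|^2-2a\|x\|-a^2\le R^2$.

Choose $y'$ symmetrically. Fix $\lambda\in\,]0,1[$ and restrict $f$ to $D\cap E$, where $E$ is a subspace of finite dimension $m$ containing the four points, with $m\ge3$ in case (i) and $E=H$ in case (ii). Lemma 3.2 applies to $\lambda x,\lambda y,\lambda x',\lambda y'$. We exclude its second alternative.

*First case:* (i). Some hyperplane reflection of $E$ fixes both $x$ and $y$. The set $A$ is invariant under right multiplication by this reflection, so it is not a component of $O(m)$.

*Second case:* (ii). Take $w$ from Lemma 3.3 with $s=\lambda\|x\|$. The rotation and the reflection that send $\lambda x$ to $w$ both belong to $A$, so again $A$ is not a component.

Thus $\Omega_f(\varepsilon)\ge\lambda\|x-x'\|$, and we let $\lambda\to1$. □

## 4. The sharp constants in the plane

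### 4.1. Statement and lower bound

In the plane, the second alternative of Lemma 3.2 can occur: a bifunction may favour one sense of rotation along a whole circle. We now measure exactly how much can be gained in this way.

**Definition 4.1.** For a convex body $D\subset\mathbb R^2$, let $r(D)$ be its inradius and
$$\rho^*(D)=\sup\{\rho\in\,]0,r(D)]:\ \text{the discs of radius }\rho\text{ contained in }D\text{ have no common point}\}.$$

The property in this definition passes to smaller radii, so it holds for all $\rho\in\,]0,\rho^*(D)[$. Like $r$, the functional $\rho^*$ is increasing under inclusion and positively homogeneous.

**Examples 4.2.** (1) Always $r(D)/2\le\rho^*(D)\le r(D)$. For a disc, an equilateral triangle and a square, $\rho^*/r$ equals $1/2$, $2/3$ and $2-\sqrt2$ respectively.

(2) Suppose that $D$ contains only one disc of radius $r(D)$. As $\rho\uparrow r(D)$, the centres of the discs of radius $\rho$ in $D$ tend to its centre. Hence $\rho^*(D)<r(D)$.

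(3) A strictly convex body contains only one disc of maximal radius. Indeed, the average of two distinct such discs would lie in its interior.

**Theorem 4.3.** *For every convex body $D\subset\mathbb R^2$,*
$$\Lambda(D)=2\rho^*(D)\qquad\text{and}\qquad\Lambda_{opt}(D)=2r(D).$$
*Both infima are unchanged if $(\mathbb H_1)$ is also required, or if $\limsup$ is replaced by $\liminf$ in (3).*

We begin with a non-asymptotic lower bound.

**Proposition 4.4.** *If $f$ is admissible on a convex body $D\subset\mathbb R^2$ and $0<\varepsilon<\rho^*(D)/2$, then*
$$\Omega_f(\varepsilon)^2\ge2\varepsilon\,(\rho^*(D)-\varepsilon).$$

*Proof.* Take $x_0\in S(f,D)$ and $\rho\in\,]2\varepsilon,\rho^*(D)[$. Some disc of radius $\rho$ in $D$ misses $x_0$. After a translation, $B(0,\rho)\subset D$ and $\|x_0\|>\rho$. Put $s=\rho-\varepsilon$, let $0<\delta<\varepsilon$, and apply Lemma 3.2 to the configuration (4). Its first alternative gives $\Omega_f(\varepsilon)^2\ge2s\delta$.

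Suppose the second alternative holds, and put $\ell=\|y-x\|$. Then one of the two continuous unit tangent fields $e$ on the circle of radius $s$ satisfies
$$(p,\,p-\ell e(p))\notin\Sigma\qquad\text{whenever }\|p\|=s.\tag{7}$$
Choose $p$ on this circle with $x_0=p+Le(p)$ and $L>0$. Then $L^2=\|x_0\|^2-s^2>2s\varepsilon$.

Let $\nu$ be given by Proposition 2.5 at $p$. By (7), $\langle\nu,e(p)\rangle>0$, so $(p,x_0)\in\Sigma$. Also $(x_0,p)\in\Sigma$ by (2). Lemma 2.3 gives $\Omega_f(\varepsilon)\ge L$.

In both cases $\Omega_f(\varepsilon)^2\ge2s\delta$. Let $\delta\to\varepsilon$ and $\rho\to\rho^*(D)$. □

### 4.2. A rotating operator

Fix $b>0$ and $\kappa\in\,]0,1[$, and let $J$ be the rotation by $\pi/2$. On $B(0,b)\subset\mathbb R^2$ define
$$Tx=\alpha(\|x\|)\,x+Jx,\qquad\alpha=\frac q{\sqrt{1-q^2}},\qquad q(r)=\Big(\frac{1-\kappa^2}2+\frac{\kappa^2r^2}{b^2}\Big)^{1/2}.\tag{8}$$
We have $0<q<1$ on $[0,b]$, so $T$ is real-analytic. Since $\alpha$ is increasing and $J$ is skew,
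$$\langle T'(x)v,v\rangle\ge\alpha(0)\|v\|^2.$$
Thus $T$ is strongly monotone.

**Lemma 4.5.** *Let $\varepsilon_j>0$ tend to $0$, and let $x_j,x_j'\in B(0,b)$ satisfy*
$$\langle Tx_j,x_j-x_j'\rangle\le\varepsilon_j\|Tx_j\|,\qquad\langle Tx_j',x_j'-x_j\rangle\le\varepsilon_j\|Tx_j'\|.\tag{9}$$
*Then $\limsup_j\|x_j-x_j'\|^2/\varepsilon_j\le b/\kappa$.*

*Proof.* Put $d_j=\|x_j-x_j'\|$. Adding the inequalities (9) gives
$$\alpha(0)d_j^2\le\langle Tx_j-Tx_j',x_j-x_j'\rangle\le\varepsilon_j(\|Tx_j\|+\|Tx_j'\|).\tag{10}$$
So the upper limit $L$ in question is finite, and $d_j\to0$. We may assume $L>0$. Along a subsequence, $d_j^2/\varepsilon_j\to L$, $x_j\to z$ and $(x_j-x_j')/d_j\to v$. In particular $\varepsilon_j/d_j\to0$.

Dividing (9) by $d_j$ yields $\langle Tz,v\rangle=0$. Dividing (10) by $\varepsilon_j$ yields
$$L\,\langle T'(z)v,v\rangle\le2\|Tz\|.\tag{11}$$
The left side is positive, so $z\ne0$.

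In the polar frame, the unit field $N=T/\|T\|$ equals $q\,e_r+\sqrt{1-q^2}\,e_\theta$. At $z$, the vectors $v,N$ form an orthonormal basis, and $\langle N'N,N\rangle=0$ because $\|N\|=1$. With $r=\|z\|$ we obtain
$$\frac{\langle T'(z)v,v\rangle}{\|Tz\|}=\langle N'(z)v,v\rangle=\operatorname{div}N(z)=q'(r)+\frac{q(r)}r=\frac{\kappa^2r}{b^2q(r)}+\frac{q(r)}r\ge\frac{2\kappa}b.$$
Together with (11), this gives $L\le b/\kappa$. □

**Corollary 4.6.** *Let $D=B(0,R)\subset\mathbb R^2$, and let $T$ be given by (8) with $b=R$. Then $f_T$ is admissible and*
$$\limsup_{\varepsilon\to0}\Omega_{f_T}(\varepsilon)^2/\varepsilon\le R/\kappa,$$
*whereas $\liminf_{\varepsilon\to0}\Omega_{f_g}(\varepsilon)^2/\varepsilon\ge2R$ for every $g$ such that $f_g$ satisfies $(\mathbb H_0)$.*

*Proof.* A continuous variational inequality on a compact convex set is solvable, and $(\mathbb H_1)$ is clear. Solutions on sets at distance at most $\varepsilon_j$ satisfy (9), as in the proof of Lemma 2.2. The last assertion follows from Theorem 3.1(ii), Lemma 2.2 and Remark 2.1(3). □

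In particular, the condition $f=f_g$ cannot be removed from Theorem 3.1(ii).

### 4.3. Arbitrary planar bodies

We shall use the operator (8) in a central region, and fill the rest of $D$ with level curves made of circular arcs.

Let $G$ be a strictly convex body with $D\subset\operatorname{int}G$. For $0<t\le r(G)$ put
$$G_t=\{c:B(c,t)\subset G\},\qquad O_t=G_t+tB.$$
Thus $O_t$ is the union of the discs of radius $t$ in $G$. It is compact and convex, and it decreases as $t$ increases.

Fix $t_0\in\,]0,r(G)]$ and $\eta\in\,]0,t_0]$ with $D+\eta B\subset G$. Put $C=O_{t_0}$ and
$$\tau(x)=\max\{t\in[\eta,t_0]:x\in O_t\},\qquad x\in D.$$
The maximum exists by compactness. Since $\{\tau\ge t\}=D\cap O_t$ for $t\in[\eta,t_0]$, the function $\tau$ is upper semicontinuous and quasiconcave.

**Lemma 4.7.** (i) *If $\eta\le t<t_0$, then $\tau>t$ on $D\cap\operatorname{int}O_t$.*

(ii) *Let $x\in D\setminus\operatorname{int}C$ and $t=\tau(x)$. There is a unit vector $u=u(x)$ such that $B(x-tu,t)\subset O_t$ and*
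$$\|z-x\|\,\min\{\|z-x\|,\eta/3\}\le2t\,\langle u,x-z\rangle\qquad\forall z\in O_t.\tag{12}$$

*Proof.* (i) Convexity of $G$ gives $(1-\lambda)O_t+\lambda C\subset O_{(1-\lambda)t+\lambda t_0}$. Any interior point of $O_t$ belongs to the left side for small $\lambda>0$.

(ii) The point $x$ lies on the boundary of $O_t$, by (i) if $t<t_0$ and by assumption if $t=t_0$. Let $u$ be an outer unit normal to $O_t$ at $x$. Then $c=x-tu$ belongs to $G_t$, and $u$ belongs to the normal cone $\mathcal N$ of $G_t$ at $c$. We claim that
$$\|u'\|=1,\quad\|u'-u\|<\eta/t\quad\Longrightarrow\quad u'\in\mathcal N.\tag{13}$$

If $t=r(G)$, then $G_t=\{c\}$ by Examples 4.2(3), and (13) is trivial. Otherwise, $G_t=\{\phi\le0\}$ for the convex function
$$\phi(c')=\max_{\|w\|=1}\big(\langle w,c'\rangle+t-h_G(w)\big),$$
which vanishes at $c$ and has a negative minimum. By [11, Corollary 23.7.1], $\mathcal N$ is the cone generated by $\partial\phi(c)$. Here $\partial\phi(c)=\operatorname{conv}W$, where $W$ is the set of unit vectors attaining the maximum at $c$.

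For $w\in W$ we have $c+tw\in\partial G$, so $t\|w-u\|\ge\eta$. In particular $u\notin W$. By Carathéodory's theorem for cones, $u$ is a positive combination of two independent vectors $w_1,w_2\in W$. The shorter arc between $w_1$ and $w_2$ contains $u$ and lies in $\mathcal N$, and its endpoints are at distance at least $\eta/t$ from $u$. This proves (13).

Now let $z\in O_t$ with $\|z-x\|\le\eta/3$. Then $z\ne c$, and $u'=(z-c)/\|z-c\|$ satisfies $\|u'-u\|\le2\|z-x\|/t<\eta/t$. Hence $u'\in\mathcal N$, and $z\in G_t+tB$ gives $\|z-c\|=\langle u',z-c\rangle\le t$. Squaring, we find $\|z-x\|^2\le2t\langle u,x-z\rangle$.

For a more distant $z\in O_t$, apply this inequality to the point of $[x,z]$ at distance $\eta/3$ from $x$. □

Given a continuous operator $T:C\to\mathbb R^2$, define on $D\times D$
$$f(x,y)=\begin{cases}\langle Tx,y-x\rangle&\text{if }x,y\in C,\\ \tau(x)-\tau(y)&\text{otherwise.}\end{cases}\tag{14}$$

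**Lemma 4.8.** *The bifunction (14) satisfies $(\mathbb H_0)$ and $(\mathbb H_1)$. Let $x\in S(f,K)$, $x'\in S(f,K')$ and $\operatorname{haus}(K,K')\le\varepsilon<\eta^2/(18t_0)$. Then **either** $\|x-x'\|^2\le2t_0\varepsilon$, **or** $x,x'\in C$ and*
$$\langle Tx,x-x'\rangle\le\varepsilon\|Tx\|,\qquad\langle Tx',x'-x\rangle\le\varepsilon\|Tx'\|.\tag{15}$$

*Proof.* The set $\{y\in D:f(x,y)<0\}$ equals $\{\tau>\tau(x)\}$ if $x\notin C$, and $\{y\in C\cap D:\langle Tx,y-x\rangle<0\}$ if $x\in C$. Both are convex.

If $K\cap C=\emptyset$, the solutions on $K$ are the maximizers of $\tau$. Otherwise they are the solutions of the variational inequality for $T$ on $K\cap C$. So solutions exist, and in both cases they maximize $\tau$ on $K$.

Choose $y\in K$ and $y'\in K'$ with $\|y-x'\|\le\varepsilon$ and $\|y'-x\|\le\varepsilon$. By symmetry we may assume $\tau(x)\le\tau(x')$.

*First case:* $x\notin\operatorname{int}C$ and $\langle u(x),y-x\rangle\ge0$. Then $\langle u(x),x-x'\rangle\le\varepsilon$ and $x'\in O_{\tau(x)}$. Since $2t_0\varepsilon<(\eta/3)^2$, inequality (12) gives $\|x-x'\|^2\le2t_0\varepsilon$.

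*Second case:* $x\in\operatorname{int}C$, or $x\notin\operatorname{int}C$ and $\langle u(x),y-x\rangle<0$. For small $\lambda>0$, the point $x+\lambda(y-x)$ lies in $K\cap\operatorname{int}O_{\tau(x)}$. As $x$ maximizes $\tau$ on $K$, Lemma 4.7(i) forces $\tau(x)=t_0$. So $x$, $x'$ and $x+\lambda(y-x)$ all belong to $C$. Therefore $\langle Tx,y-x\rangle\ge0$, which gives the first inequality in (15).

In this second case $\tau(x')=\tau(x)$, so the same dichotomy applies to $x'$ and $y'$. It gives either $\|x-x'\|^2\le2t_0\varepsilon$ or the second inequality in (15). □

*Proof of Theorem 4.3.* The lower bounds, even with $\liminf$, follow from Remark 2.1. For $\Lambda$ use Proposition 4.4. For $\Lambda_{opt}$ use Theorem 3.1(ii) and Lemma 2.2 on an inscribed disc of radius $r(D)$.

For the upper bounds, place the origin in $\operatorname{int}D$. Strictly convex bodies are dense, so for each $\lambda>1$ there is one with $D\subset\operatorname{int}G$ and $G\subset\lambda D$.

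Let $\rho>\rho^*(D)$. Choose $G$ with $\rho^*(G)<\rho$, and put $t_0=\min\{\rho,r(G)\}$. The discs of radius $t_0$ in $G$ have a common point $z$. This follows from $\rho>\rho^*(G)$ if $t_0=\rho$, and from Examples 4.2(3) if $t_0=r(G)$. Hence $C\subset B(z,2\rho)$.

Use in (14) the operator (8) with $b=2\rho$, centred at $z$. Lemmas 4.8 and 4.5 give
$$\limsup_{\varepsilon\to0}\Omega_f(\varepsilon)^2/\varepsilon\le\max\{2t_0,2\rho/\kappa\}=2\rho/\kappa.$$
Letting $\kappa\to1$ and $\rho\to\rho^*(D)$, we obtain $\Lambda(D)\le2\rho^*(D)$.

For $\Lambda_{opt}$ take $t_0=r(G)$, so that $C$ is a disc $B(z,t_0)$, and take $Tx=x-z$. Adding the inequalities (15) gives $\|x-x'\|^2\le2t_0\varepsilon$ in the second alternative too. Moreover, (14) has the same solution sets as $f_g$, where
$$g(x)=\|x-z\|\ \text{ on }D\cap C,\qquad g(x)=2t_0-\tau(x)\ \text{ on }D\setminus C.$$
This function is quasiconvex. Thus $\Lambda_{opt}(D)\le2r(G)\le2\lambda r(D)$ for all $\lambda>1$. □

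## 5. Smooth constraint sets

The preceding lower bounds use segments as constraint sets. We now show that the loss of regularity persists for smooth sets which are nearly balls.

Let $D\subset\mathbb R^n$, $n\ge2$, be a convex body containing a ball of radius $3a>0$. Fix an integer $k\ge2$ and $\eta>0$. Let $\mathcal K_k$ consist of the sets $K\in\mathcal K(D)$ such that, for some $c\in\mathbb R^n$,
$$\|h_K-\langle c,\cdot\rangle-a\|_{C^k(S^{n-1})}\le\eta.$$
Let $\Omega_f^k$ be the modulus (1) with $K,K'$ restricted to $\mathcal K_k$.

**Theorem 5.1.** (i) *If $f$ satisfies $(\mathbb H_0)$ and $(\mathbb H_2)$, there is $c_1>0$ such that $\Omega_f^k(\varepsilon)\ge c_1\varepsilon^{1-1/k}$ for all small $\varepsilon$.*

(ii) *For $f=f_g$ with $g=\|\cdot\|$, there is $c_2$ such that $\Omega_f^k(\varepsilon)\le c_2\varepsilon^{1-1/k}$ for all $\varepsilon\le1$.*

To prove (i), we rotate a ball about its own solution. Put $x_0=\mathbf s(D)$ and
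$$M=\{(x,u)\in D\times S^{n-1}:\ B(x-au,a)\subset D,\ \ \mathbf s(B(x-au,a))=x\}.$$
This set is closed. Lemma 2.4(i) has two consequences:

- (a) If the solution on a ball differs from $x_0$, it lies on the boundary of that ball.
- (b) If $(x,u)\in M$, then $f(x,y)\ge0$ for all $y\in D$ with $\langle u,y-x\rangle<0$. Hence $x=\mathbf s(K)$ whenever $x$ is the only maximizer of $\langle u,\cdot\rangle$ on $K\in\mathcal K(D)$.

**Lemma 5.2.** *Assume $(\mathbb H_0)$ and $(\mathbb H_2)$. There are $b>0$ and $\gamma\in\,]0,a/2[$ with the following property. For every small $\delta>0$ there exist $(x,u)\in M$ and a unit vector $\hat u$ such that $B(x,2a+b)\subset D$, $\|\hat u-u\|\le\delta$, and $x'=\mathbf s(B(x-a\hat u,a))$ satisfies*
$$x'\ne x_0,\qquad\|x'-x\|=\gamma\delta.$$

*Proof.* Choose $p\ne x_0$ with $B(p,5a/2)\subset D$. By Lemma 2.4(ii) and (a), $(p,u_0)\in M$ for some $u_0$.

We have $(p,-u_0)\notin M$. Otherwise (b) would give $(p,y)\in\Sigma$ for all $y\in D$ off a hyperplane, and hence for $y=x_0$. Since $(x_0,p)\in\Sigma$, Lemma 2.3 would contradict $(\mathbb H_2)$.

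So we can choose $0<b<\min\{a/4,\|p-x_0\|/2\}$ and $\delta_0\in\,]0,1[$ such that
$$(x,u)\in M,\quad\|x-p\|\le b\quad\Longrightarrow\quad\angle(u,-u_0)>\delta_0.\tag{16}$$
Put $\gamma=b/(2\pi)$ and let $0<\delta<\delta_0$. Suppose, for contradiction, that
$$\|\mathbf s(B(x-a\hat u,a))-x\|<\gamma\delta\tag{17}$$
whenever $(x,u)\in M$, $\|x-p\|\le b$ and $\angle(u,\hat u)\le\delta$.

Given such a pair $(x,u)$, obtain $\hat u$ by turning $u$ through the angle $\delta$ along a shortest arc to $-u_0$, as (16) permits. The point $x'=\mathbf s(B(x-a\hat u,a))$ is within $2b$ of $p$, so it differs from $x_0$. By (a), $(x',u')\in M$, where $u'=\hat u+(x'-x)/a$. Furthermore,
$$\angle(u',\hat u)\le\frac\pi2\cdot\frac{\gamma\delta}a\le\frac\delta2.$$
This step lowers the angle to $-u_0$ by at least $\delta/2$, and it moves the point by less than $\gamma\delta$.

Start from $(p,u_0)$. After $j$ steps we must have $j\delta/2\le\pi$, so the current point is within $j\gamma\delta\le b$ of $p$. Another step is therefore always possible, which contradicts $j\le2\pi/\delta$.

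Thus (17) fails for some $x,u,\hat u$. Its left side is continuous in $\hat u$ and vanishes at $\hat u=u$. Moving $\hat u$ towards $u$, we make it equal to $\gamma\delta$. Then $\|x'-p\|\le2b$, so $x'\ne x_0$. Finally, $B(x,2a+b)\subset B(p,5a/2)\subset D$. □

*Proof of Theorem 5.1.* (i) Take $x,u,\hat u,x'$ from Lemma 5.2 and put
$$c=x-au,\qquad z=a(u-\hat u),\qquad u'=\hat u+(x'-x)/a.$$
Then $x=\mathbf s(B(c,a))$, $x'=c+z+au'$, and $(x',u')\in M$ by (a). Also $\|z\|\le a\delta$ and
$$|\langle z,u'\rangle|\le\tfrac a2\|u-\hat u\|^2+\|u-\hat u\|\,\|x'-x\|\le a\delta^2.$$

Fix a smooth function $\chi:\mathbb R^n\to[0,1]$, supported in $B$ and equal to $1$ near $0$. Let $w=\beta\delta^{1/(k-1)}$, with $\beta\ge1$ to be chosen. For small $\delta$ we have $\delta\le w\le1$. On the sphere define
$$\psi(v)=\langle z,v\rangle\,\chi\big((v-u')/w\big).$$
On $B(u',w)$ we have $|\langle z,\cdot\rangle|\le2a\delta w$. Leibniz's rule therefore gives
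$$\|\psi\|_\infty\le2a\delta w,\qquad\|\psi\|_{C^k}\le C_0\,\delta w^{1-k}=C_0\beta^{1-k},$$
with $C_0$ independent of $\delta$ and $\beta$.

Choose $\beta$ so large that $\|\psi\|_{C^k}\le\eta$ and that the positively homogeneous extension of $a+\psi$ is convex. The latter holds once $\|\psi\|_{C^2}$ is small. Indeed, at a unit vector $v$ the Hessian of this extension annihilates $v$, and on $v^\perp$ it is close to $aI$.

Then $\langle c,\cdot\rangle+a+\psi$ is the support function of a compact convex set $K'$, and
$$\operatorname{haus}(B(c,a),K')\le2a\beta\,\delta^{k/(k-1)}.$$
For small $\delta$ this is less than $b$, so $K'\subset D$ and $K'\in\mathcal K_k$.

Near $u'$, the function $h_{K'}$ coincides with the support function of $B(c+z,a)$. So the only maximizer of $\langle u',\cdot\rangle$ on $K'$ is $\nabla h_{K'}(u')=x'$. By (b), $\mathbf s(K')=x'$. We conclude that
$$\Omega_f^k\big(2a\beta\,\delta^{k/(k-1)}\big)\ge\gamma\delta$$
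for all small $\delta$, which proves (i).

(ii) Let $K,K'\in\mathcal K_k$ with $\operatorname{haus}(K,K')\le\varepsilon\le1$. On the sphere, $h_K-h_{K'}$ is bounded by $\varepsilon$, and its $C^k$ norm is bounded independently of $K,K'$. The Landau–Kolmogorov inequality $\|\phi'\|_\infty\le C_k\|\phi\|_\infty^{1-1/k}\|\phi^{(k)}\|_\infty^{1/k}$, applied along great circles, gives
$$\|\nabla h_K-\nabla h_{K'}\|\le C_1\varepsilon^{1-1/k}\quad\text{on }S^{n-1}.$$

Let $x=P_K0$ and $x'=P_{K'}0$. If $x=0$, then $\|x'\|\le\varepsilon$. Otherwise put $u=-x/\|x\|$ and $y=\nabla h_{K'}(u)$. Then $x=\nabla h_K(u)$ and $y=P_{K'}(y-x)$. Since $P_{K'}$ is nonexpansive, $\|x'-y\|\le\|y-x\|$. Hence $\|x-x'\|\le2C_1\varepsilon^{1-1/k}$. □

## 6. Applications

### 6.1. Convex bodies of arbitrary dimension

Let $r_2(D)$ be the largest radius of a two-dimensional disc contained in $D$.

**Corollary 6.1.** *For every convex body $D\subset\mathbb R^n$, $n\ge2$,*
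$$r_2(D)\le\Lambda(D)\le\Lambda_{opt}(D)\le6\,r_2(D).$$
*For an ellipsoid with semi-axes $a_1\ge a_2\ge\dots\ge a_n$ we have $\Lambda_{opt}=2a_2$. If moreover $n\ge3$ and $a_2=a_3$, then $\Lambda=2a_2$.*

*Proof.* Theorem 4.3, applied to a disc in $D$, gives $\Lambda(D)\ge r_2(D)$ and $\Lambda_{opt}(D)\ge2r_2(D)$.

We next show that $\Lambda_{opt}(D)\le2h$ if $D$ lies within distance $h$ of a line, say $\mathbb Re_1$. For $b>h$ put
$$g(x)=x_1-\big(b^2-\|x-x_1e_1\|^2\big)^{1/2}.$$
The unit gradient of $g$ is $u(x)=(x-g(x)e_1)/b$, and its first coordinate is at least $m=(1-h^2/b^2)^{1/2}$.

Let $x,x'$ minimize $g$ on sets at distance at most $\varepsilon$, with $\theta=g(x)-g(x')\ge0$. Write $u=u(x)$ and $u'=u(x')$. Then $x-x'=\theta e_1+b(u-u')$, and the optimality condition at $x$ gives
$$\varepsilon\ge\langle u,x-x'\rangle\ge m\theta+\tfrac b2\|u-u'\|^2.$$
So $\|x-x'\|\le\varepsilon/m+\sqrt{2b\varepsilon}$. This yields $\Lambda_{opt}(D)\le2b$ for every $b>h$.

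Now take the line through a diameter of $D$, of length $L$, and let $h$ be the largest distance of a point of $D$ from it. Then $D$ contains a triangle of area $Lh/2$ and perimeter at most $3L$. Its inradius is at least $h/3$, so $h\le3r_2(D)$.

An ellipsoid contains a disc of radius $a_2$ and lies within distance $a_2$ of its major axis. If $a_2=a_3$, it also contains a three-dimensional ball of radius $a_2$, and Theorem 3.1(i) and Lemma 2.2 apply. □

### 6.2. Lipschitz stability and quasi-equilibrium problems

Definition (1) makes sense in any normed space. For $K:D\to\mathcal K(D)$, the quasi-equilibrium problem $QEP(f,K)$ of [2, Section 7] asks for a point $x$ with $x\in S(f,K(x))$.

**Corollary 6.2.** *Let $D$ be a convex subset of a normed space, not contained in a line, and let $f$ satisfy $(\mathbb H_0)$.*

(i) $\liminf_{\varepsilon\to0}\Omega_f(\varepsilon)/\sqrt\varepsilon>0$.

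(ii) *For every $L>0$ there is an $L$-Lipschitz map $K:D\to\mathcal K(D)$ such that $QEP(f,K)$ has at least two solutions.*

*Proof.* (i) The set $D$ contains a nondegenerate triangle. On its plane the norm is equivalent to a Euclidean one, so Theorem 4.3 applies.

(ii) By (i), there are $K_i\in\mathcal K(D)$ and $x_i\in S(f,K_i)$, $i=0,1$, such that $d=\|x_0-x_1\|>0$ and $\operatorname{haus}(K_0,K_1)\le Ld$. Put
$$\theta(x)=\min\{1,\|x-x_0\|/d\},\qquad K(x)=(1-\theta(x))K_0+\theta(x)K_1.$$
This map is $L$-Lipschitz, and $K(x_i)=K_i$. □

**Remark 6.3.** Suppose $\operatorname{haus}(K_0,K_1)\le\varepsilon$. The family $(1-\lambda)K_0+\lambda K_1$, extended by constants outside $[0,1]$, is $\varepsilon$-Lipschitz in $\lambda$. Applied to it, the estimate (86) of [2, Theorem 6.5] gives $\Omega_f(\varepsilon)\le C\varepsilon$. By Corollary 6.2(i), this is incompatible with $(\mathbb H_0)$ unless $D$ lies in a line.

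For the particular hypotheses of that theorem, the restriction can also be seen directly. A Lipschitz function on a disc is differentiable at some interior point, where one directional derivative vanishes, so it cannot be strongly quasiconvex-like with a positive constant. Corollary 6.2 shows that no other hypotheses can restore the estimate, or give any exponent above $\frac12$.

Approximate solution sets may be Lipschitz stable [5]. Our last result shows that they must then be large.

**Corollary 6.4.** *Let $f$ satisfy $(\mathbb H_0)$ and $(\mathbb H_1)$ on $B(0,R)\subset H$, with $\dim H\ge3$. If $K\mapsto S(f,K)$ is $L$-Lipschitz for the Hausdorff distance, with $L\ge1$, then*
$$\sup_K\operatorname{diam}S(f,K)\ge\frac R{5L}.$$

*Proof.* Denote the supremum by $d$, so that $\Omega_f(\varepsilon)\le d+L\varepsilon$. For $\varepsilon=R/(2L^2)$, Theorem 3.1 and Lemma 2.2 give $\Omega_f(\varepsilon)\ge R/(\sqrt2L)$. Hence $d\ge(1/\sqrt2-1/2)R/L\ge R/(5L)$. □

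## 7. Conclusion

For bifunctions solvable on all nonempty compact convex subsets of $D$, the best possible stability with respect to the constraint set is governed by the geometry of $D$. On balls of dimension at least three, no admissible bifunction improves on the metric projection at any scale. In the plane the optimal constants are $\Lambda(D)=2\rho^*(D)$ and $\Lambda_{opt}(D)=2r(D)$, and their difference measures what is gained by allowing problems other than minimization.

We have not determined whether these planar infima are attained in general. In dimension at least three, apart from the ellipsoids treated in Corollary 6.1, we have located $\Lambda(D)$ and $\Lambda_{opt}(D)$ only within an absolute factor.
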